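# The resolution of weighted SVD bases: sharp thresholds for Gauss–Legendre nodes on the interval and the square

Claude

*Autonomous unpublished manuscript*

## Introduction

A kernel method rebuilds a function on a compact set $\Omega\subset\mathbb R^d$ from $N$ samples. Its accuracy in $L_2(\Omega)$ is limited by the eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of the integral operator of the kernel $\Phi$. The best approximation spaces are spanned by the eigenfunctions, which are rarely known.

Santin's thesis [11] (see also [6]) replaces the eigenfunctions by their Nyström approximations on the nodes $X$ of a cubature rule. This gives the *weighted SVD basis*, with singular values $\sigma_j$. The error estimate of the thesis contains the unknown error of the Nyström method, and its last chapter asks for a refinement that accounts for the eigenvalues, the rule, the kernel, the shape parameter and the domain.

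We give one for the rule used there on the square, the product Gauss–Legendre rule with $N=n^d$ nodes. We treat all radial kernels whose Fourier transform is radially nonincreasing, including Gaussians, inverse multiquadrics and Matérn kernels. Let

$$\theta<\frac2\pi\ \text{ on the interval},\qquad \theta<\frac1\pi\ \text{ on the square},\qquad \eta^2=\frac CN\sum_{j>\theta N}\lambda_j .$$

For $n\ge n_0$, the singular values and the interpolant $P_X[f]$ of a function in the native space satisfy

$$|\sigma_j-\sqrt{\lambda_j}|\le e^{-cn}\sqrt{\lambda_j}+\eta,\qquad \|f-P_X[f]\|_{L_2(\Omega)}\le\eta\,\|f\|_\Phi .$$

**The constants $C,c,n_0$ depend neither on the kernel nor on the shape parameter, and the thresholds $2/\pi$ and $1/\pi$ are sharp for this class of kernels.** In particular, every eigenvalue well above $\eta^2$ is found with small relative error, however small it is. With a threshold that we do not claim to be sharp, the estimates extend to cubes of any dimension and to positive polynomial rules on any compact set with interior.

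Several earlier results are close to ours.

- Santin and Schaback [12] approximate the eigenvalues at rates that depend on the smoothness class, with constants that depend on the kernel. Cloninger, Le Gia and Mhaskar [4] bound eigenvalue errors by best approximation from an exactly integrated space.
- An interpolation error of the form $\eta$ was obtained for general kernels by Dolbeault, Krieg and Ullrich [7], and with any $\theta<1$ by Chkifa, Dolbeault, Krieg and Ullrich [3]. Their nodes are built from the eigenfunctions of one given kernel.
- Avron et al. [1] give one sampling density for all stationary kernels on an interval. Their nodes are random and the oversampling is a squared logarithm.
- The fraction $2/\pi$ is familiar from spectral differentiation [15] and from the sinc kernel [10]. In both cases the eigenfunctions solve a differential equation, which is not available here.

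Our substitute for that equation is an extremal subharmonic function. Such functions are classical in Beurling–Malliavin theory [8], potential theory entered the study of these eigenvalues with Widom [16], and squaring the complex gradient is standard for equilibrium measures [5]. We count eigenvalues with coherent states, following Berezin [2]. The new step is a sharp comparison, uniform in the kernel, between the index of an eigenvalue and a polynomial degree.

Chapter 1 fixes the setting. Chapter 2 studies the extremal function, and Chapter 3 derives the comparison. Chapter 4 contains the main theorems, and the last chapter lists what remains open.

## Chapter 1. Kernels, bases and cubature

This chapter introduces the notation and disposes of the high frequencies. After a translation and a dilation we assume $[-1,1]^d\subset\Omega\subset[-D,D]^d$. We write $\|\cdot\|$ for the $L_2(\Omega)$ norm, $\mathbb B$ for the unit ball, and

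$$\theta_d^*=|\mathbb B|/\pi^d .$$

Unless stated otherwise, $C,c,n_0$ are positive constants depending only on $d$, $D$ and the fixed parameters $\theta,\beta$.

### 1.1 Unimodal kernels

**Definition 1.1 (Unimodal kernel).** A kernel is unimodal if

$$\Phi(x,x')=\int_{\mathbb R^d}S(|\omega|)\,e^{i\omega\cdot(x-x')}d\omega,$$

where $S\ge0$ is nonincreasing on $(0,\infty)$ and $0<\int S(|\omega|)d\omega<\infty$.

The class is invariant under changes of the shape parameter. Taking $S$ left continuous, we write $S(r)=\rho([r,\infty))$ for a positive measure $\rho$. Then

$$\Phi=\int B_r\,d\rho(r),\qquad B_r(x,x')=\int_{|\omega|\le r}e^{i\omega\cdot(x-x')}d\omega .$$

The native space $\mathcal N_\Phi(\Omega)$ consists of the functions $f(x)=\int a(\omega)e^{i\omega\cdot x}d\omega$ with $\int|a|^2/S<\infty$. The minimum of this last integral over all amplitudes $a$ of $f$ is $\|f\|_\Phi^2$. The integral operator $T$ of $\Phi$ on $L_2(\Omega)$ satisfies

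$$(Th,h)=\int|\hat h|^2S,\qquad \hat h(\omega)=\int_\Omega h(x)e^{-i\omega\cdot x}dx .$$

Since $\hat h$ is entire, all eigenvalues $\lambda_j$ are positive. The eigenfunctions $\varphi_j$ are taken $\Phi$-orthonormal.

### 1.2 Weighted SVD bases

A cubature rule with nodes $x_1,\dots,x_N\in\Omega$ has *order $n$* if its weights $w_i$ are positive and it is exact for polynomials of degree less than $2n$ in each variable. Put $(f,g)_w=\sum_i w_if(x_i)\overline{g(x_i)}$.

Let $\sigma_1^2\ge\dots\ge\sigma_N^2$ be the eigenvalues of $(\sqrt{w_i}\,\Phi(x_i,x_k)\sqrt{w_k})_{i,k}$, and set $\sigma_j=0$ for $j>N$. The weighted SVD basis [11] is a $\Phi$-orthonormal basis $u_1,\dots,u_N$ of the span of the $\Phi(\cdot,x_i)$ such that $(f,u_j)_w=\sigma_j^2(f,u_j)_\Phi$. The weighted least-squares approximant and its worst-case error are

$$\Lambda_M[f]=\sum_{j\le M}\sigma_j^{-2}(f,u_j)_w\,u_j,\qquad E_M=\sup_{\|f\|_\Phi\le1}\|f-\Lambda_M[f]\| .$$

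On the native space $\Lambda_M$ is an orthogonal projection, $\Lambda_N=P_X$, and

$$\|f-\Lambda_M[f]\|_w\le\sigma_{M+1}\|f\|_\Phi. \tag{1.1}$$

### 1.3 High frequencies

**Proposition 1.1 (Splitting).** Let the rule have order $n$, let $\beta>0$ and $0<\theta<\theta_d^*\beta^d$. Every $f\in\mathcal N_\Phi(\Omega)$ is a sum $f_1+f_2$, where $f_1$ has an amplitude $a_1$ supported in $|\omega|\le\beta n$ with $\int|a_1|^2/S\le\|f\|_\Phi^2$, and

$$\|f_2\|^2+\|f_2\|_w^2\le Cn^{-d}\,\|f\|_\Phi^2\sum_{j>\theta n^d}\lambda_j .$$

**Proof:** Let $a$ be the minimal amplitude of $f$ and $S_2=\min(S,S(\beta n))$. Give $f_2$ the amplitude $aS_2/S$. Then $f_1=f-f_2$ is as stated, and $f_2$ has norm at most $\|f\|_\Phi$ in the native space of $\int_{r\ge\beta n}B_r\,d\rho$. The squared norm of the embedding of a native space in an $L_2$ space is the norm of its integral operator. It therefore suffices to prove two facts.

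*For $r\ge\beta n$, the operator of $B_r$ has norm at most $C(r/n)^d$, both for Lebesgue measure and for the rule.* For Lebesgue measure, Plancherel's theorem gives the bound $(2\pi)^d$.

For the rule, let $l\in\{n-1,n\}$ be odd and $p(t)=T_l(t)/(lt)$, with $T_l$ the Chebyshev polynomial. Then $|p|\le\min(1,1/(l|t|))$ on $[-1,1]$, and $|p|\ge2/\pi$ for $|t|\le1/l$. Integrating $\prod_ip((x_i-z_i)/2D)^2$ for $z\in\Omega$ shows that any cube of side $1/n$ carries weight at most $Cn^{-d}$. Since $1_{|\omega|\le r}\le e^{1-|\omega|^2/r^2}$, the kernel $B_r$ is dominated in the positive semidefinite order by $Cr^de^{-r^2|x-x'|^2/4}$. The weighted row sums of this kernel are at most $C(r/n)^d$.

*We have $\int_{r\ge\beta n}r^dd\rho\le C\sum_{j>m}\lambda_j$, where $m=\lfloor\theta n^d\rfloor$.* Let $\Pi$ be the orthogonal projection onto the first $m$ eigenfunctions of $T$. For $r\ge\beta n$,

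$$\operatorname{tr}((I-\Pi)B_r)\ge2^d|\mathbb B|r^d-(2\pi)^dm\ge cr^d .$$

This trace is nonnegative for all $r$, and its integral against $\rho$ is $\sum_{j>m}\lambda_j$. ∎

## Chapter 2. An extremal function

This chapter concerns one complex variable $\zeta=s+iy$. Later $Q$ will measure, on a logarithmic scale, how far $S$ rises above a given eigenvalue.

### 2.1 Definition and basic properties

**Definition 2.1 (Field, extremal function).** A field is an even Lipschitz function $Q\ge0$ on $\mathbb R$, nonincreasing on $[0,\infty)$, with $\{Q>0\}=(-R,R)$ for some $0\le R<\infty$. For $L\ge1$, call a subharmonic function $\psi$ on $\mathbb C$ *admissible* if $\psi\le L|y|$ on $\mathbb C$ and $\psi\le-Q$ on $\mathbb R$. Let $U_L$ be the supremum of the admissible functions.

**Proposition 2.1 (Structure).** The function $U_L$ is continuous, admissible, harmonic off $\mathbb R$, and even in $s$ and in $y$. It is nondecreasing in $s\ge0$ and in $y\ge0$. In the first quadrant,

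$$(\partial_yU_L+i\partial_sU_L)^2=L^2-V_L(\zeta^2),\qquad V_L(z)=\int_0^{R^2}\frac{d\alpha_L(t)}{z-t}, \tag{2.1}$$

with finite measures $\alpha_L\ge\alpha_1\ge0$.

**Proof:** The function $L|y|-Q(0)$ is admissible. Every admissible function is at most $L|y|$ minus the Poisson integral of $Q$, which is continuous. Hence the upper regularization of $U_L$ is admissible and equals $U_L$.

Evenness is clear. A real translate of $U_L$ becomes admissible after subtracting $\operatorname{Lip}(Q)$ times the length of the shift, so $U_L$ is Lipschitz in $s$. Poisson modification shows that $U_L$ is harmonic outside the contact set $\{s\in\mathbb R:U_L(s)=-Q(s)\}$.

Take a half-plane $\{s>s_0\}$ or $\{y>y_0\}$, with $s_0,y_0>0$. In it, replace $U_L$ by the maximum of $U_L$ and its mirror image in the boundary line. The result is subharmonic. It is admissible because $|2s_0-s|\le s$, respectively $|2y_0-y|\le y$, so it equals $U_L$. This proves both monotonicities. Together with upper semicontinuity and the Lipschitz bound, they give continuity.

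The function $F=\partial_yU_L+i\partial_sU_L$ is holomorphic for $y>0$ and maps the first quadrant into its closure. Thus $F(\sqrt z)^2$ has nonnegative imaginary part for $\operatorname{Im}z>0$. Since $\operatorname{Im}F$ is bounded, $|F|^2$ has a harmonic majorant. So $\operatorname{Im}F(\sqrt z)^2$ is the Poisson integral of its boundary values.

These values vanish for $z<0$, and equal $2\,\partial_sU_L\,\partial_yU_L(s+i0)$ at $z=s^2$. Off the contact set $\partial_yU_L=0$. On its part with $s>R$ we have $\partial_sU_L=0$ almost everywhere. Also $F(iy)\to L$ as $y\to\infty$, because $U_L-L|y|$ is bounded. This proves (2.1), with $\alpha_L$ having density $\frac2\pi\partial_sU_L\,\partial_yU_L$ at $t=s^2$.

Finally, $U_L\ge U_1$, with equality on the contact set of $U_1$. Almost everywhere on that set the $s$-derivatives agree and $\partial_yU_L\ge\partial_yU_1$. Hence $\alpha_L\ge\alpha_1$. ∎

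**Definition 2.2 (Subcritical field).** A field is subcritical at $\xi$ if $R<\xi$ and $V_1(\xi^2)<1$.

### 2.2 Kapteyn's domain

On the plane slit along $(-\infty,-1]\cup[1,\infty)$, put

$$K(z)=\Big|\frac{ze^{v}}{1+v}\Big|,\qquad v=\sqrt{1-z^2},\qquad a=\operatorname{Re}v>0,\qquad\mathcal K=\{K<1\}.$$

Kapteyn's inequality [14, §8.7] states that the Bessel functions satisfy $|J_k(kz)|\le K(z)^k$ for integers $k\ge1$. Since $|z|^2=|1-v||1+v|$,

$$K(z)\ge1\iff\frac12\log\Big|\frac{v+1}{v-1}\Big|\le\operatorname{Re}v\iff|v|^2\ge2a\coth2a-1. \tag{2.2}$$

The quotient $(2a\coth2a-1)/a^2=\sum_{j\ge1}8/(4a^2+\pi^2j^2)$ decreases with $a$. So the conditions on $v$ in (2.2) persist when $v$ is multiplied by a number greater than $1$.

On $\mathcal K$ we have $|v|^2<\min(2a,\frac43a^2)$. Thus $\mathcal K\subset\{|z|<3\}$, and $\overline{\mathcal K}$ meets the slits only at $\pm1$. Moreover $\frac d{dt}\log K(tz)=t^{-1}\operatorname{Re}\sqrt{1-t^2z^2}>0$. So $K$ increases along rays, $[-1,1]\subset\overline{\mathcal K}$, and $t\overline{\mathcal K}\subset\mathcal K$ for $0<t<1$.

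**Proposition 2.2 (Positivity).** If $Q$ is subcritical at $\xi$, then $U_1\ge0$ outside $\xi\mathcal K$.

**Proof:** By (2.1), $\partial_yU_1(s+i0)>0$ on a real neighbourhood of $[\xi,\infty)$. These are therefore contact points, and $U_1=0$ there.

Let $\mathcal D$ be the plane slit along the real rays $|s|\ge\xi$, and let $v=\sqrt{\xi^2-\zeta^2}$. The function $\operatorname{Re}v-U_1$ is superharmonic in $\mathcal D$ and tends to zero on the slits and at infinity. It is thus the Green potential of an even positive measure $\mu$ on $(-\xi,\xi)$. The Green functions with poles $s$ and $-s$ add up to $\log|(v+b)/(v-b)|$, where $b=\sqrt{\xi^2-s^2}$. Hence

$$\operatorname{Re}v-U_1(\zeta)=\int\frac12\log\Big|\frac{v+b}{v-b}\Big|\,d\mu(s).$$

For real $\zeta$ just below $\xi$, the left side equals $v$. Dividing by $v$ and letting $\zeta\uparrow\xi$, Fatou's lemma gives $\int d\mu/b\le1$.

If $\zeta\in\mathcal D\setminus\xi\mathcal K$, then $v/\xi$ satisfies (2.2), and so does $v/b$. The integrand is then at most $\operatorname{Re}v/b$, which gives $U_1(\zeta)\ge0$. ∎

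### 2.3 Entire functions

We use the Ohsawa–Takegoshi theorem in the following form [9]. If $\psi$ is subharmonic on $\mathbb C$ and finite at $\zeta_1$, there is an entire $G$ with $G(\zeta_1)=1$ and

$$\int_{\mathbb C}\frac{|G|^2e^{-\psi}}{(1+|\zeta-\zeta_1|^2)^2}\le Ce^{-\psi(\zeta_1)},$$

where $C$ is an absolute constant.

**Proposition 2.3 (Multiplier).** Let $0<\beta<1$, $n\ge n_0$, and let $Q$ be subcritical at $\beta n$. For each $\zeta_0\in n(\mathcal K\setminus\sqrt\beta\,\mathcal K)$ there is an entire function $H$ of exponential type at most $1$ with

$$H(\zeta_0)=1,\qquad|H(s)|\le Cn^4e^{-Q(s)}\quad(s\in\mathbb R).$$

**Proof:** Put $\xi=\beta n$. The mass of $\alpha_1$ is at most $\xi^2V_1(\xi^2)\le n^2$. So (2.1) gives $|\nabla U_1|\le1+n/\sqrt{sy}$ in the first quadrant, and

$$U_1(s+iy)\le U_1(s)+y+2n\sqrt{y/s}.$$

By monotonicity in $s$, it follows that $U_1\le C-Q(s)$ on the disc with centre $\sqrt\beta s$ and radius $\min(1,|s|/n^2)$.

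Take $\psi=2U_1$ and $\zeta_1=\sqrt\beta\zeta_0$. Then $\psi(\zeta_1)\ge0$ by Proposition 2.2. The mean value inequality, on unit discs and on the discs above, gives

$$|G(\zeta)|\le C(n+|\zeta|)^2e^{|y|},\qquad|s\,G(\sqrt\beta s)|\le Cn(n+|s|)^3e^{-Q(s)}.$$

Since $1\le|\zeta_0|\le3n$, the function

$$H(\zeta)=G(\sqrt\beta\zeta)\,\frac\zeta{\zeta_0}\Big(\frac{\sin((\zeta-\zeta_0)/n)}{(\zeta-\zeta_0)/n}\Big)^3$$

has the stated bound. Its type is at most $\sqrt\beta+3/n\le1$. ∎

## Chapter 3. Eigenvalues and polynomial degree

In this chapter $\Omega=[-1,1]^d$. We show that the field attached to an eigenvalue of small index is subcritical, and deduce that low frequencies are resolved by polynomials.

### 3.1 A geometric constant

For a unit vector $e$ and an interior point $x$ of $\Omega$, put

$$g(x,e)=\frac1{|e|_1^2-(x\cdot e)^2},\qquad|e|_1=\sum_i|e_i| .$$

Let $\kappa_d\ge1/d$ be the mean of $g$ over all $x$ and $e$, and define

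$$\theta_d=\theta_d^*\min(1,\kappa_d)^{d/2}.$$

**Proposition 3.1.** We have $\theta_1=\theta_1^*=2/\pi$ and $\theta_2=\theta_2^*=1/\pi$.

**Proof:** For $d=1$ we have $g\ge1$. For $d=2$, let $e=(a,b)=(\cos\vartheta,\sin\vartheta)$ with $0<\vartheta<\pi/2$, and $p=b/(a+b)$. By partial fractions, the mean of $g$ over $x$ is

$$\frac1{2(a+b)}\int_0^1\!\!\int_0^1\frac{ds\,dt}{as+bt}=\frac{-p\log p-(1-p)\log(1-p)}{2ab}.$$

Since $d\vartheta/(ab)=dp/(p(1-p))$,

$$\kappa_2=\frac2\pi\int_0^1\frac{-\log p}{1-p}\,dp=\frac\pi3>1 .\qquad∎$$

### 3.2 Counting eigenvalues

Fix $0<\beta<1$ and $0<\theta<\theta_d\beta^d$. Put $m=\lfloor\theta n^d\rfloor$ and $\lambda=\lambda_{m+1}$. Approximating $\frac12\log_+(S/n\lambda)$ from below and using dominated convergence, we choose a field $Q$ with

$$Q(r)\le\frac12\log_+\frac{S(r)}{n\lambda}\quad(r>0),\qquad\int_{|\omega|\le n}S(|\omega|)e^{-2Q(|\omega|)}d\omega\le Cn^{d+1}\lambda. \tag{3.1}$$

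We shall use the unit vectors $\gamma_{x,k}(x')=(n/\pi)^{d/4}e^{-n|x'-x|^2/2+ink\cdot x'}$ of $L_2(\mathbb R^d)$. By Plancherel's theorem,

$$\iint|(h,\gamma_{x,k})|^2dx\,dk=(2\pi/n)^d\,\|h\|^2_{L_2(\mathbb R^d)}. \tag{3.2}$$

**Proposition 3.2 (Subcriticality).** For $n\ge n_0$ and every unimodal kernel, $Q$ is subcritical at $\beta n$.

**Proof:** Suppose this fails along a sequence of kernels with $n\to\infty$. We may assume $R/n\to\bar R\in[0,\infty]$. In this proof constants may depend on the sequence and on $x,k$.

Let $h$ range over the unit vectors of $L_2(\Omega)$ orthogonal to the first $m$ eigenfunctions, so that $\int|\hat h|^2S\le\lambda$. Call $(x,k)$, with $x$ interior to $\Omega$, *captured* if $\sup_h|(h,\gamma_{x,k})|\to0$. The projection of such a $\gamma_{x,k}$ onto the first $m$ eigenfunctions has norm tending to $1$. By (3.2) and Fatou's lemma,

$$|\{\text{captured points}\}|\le(2\pi)^d\theta. \tag{3.3}$$

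*Step 1: frequencies below $\bar R$.* By (3.1), $\int_{|\omega|<R}|\hat h|^2\le1/n$. The Fourier transform of $\gamma_{x,k}$ is a Gaussian of width $\sqrt n$ about $nk$, so all points with $|k|<\bar R$ are captured. Then (3.3) gives $\theta_d^*\bar R^d\le\theta$, whence $\bar R<\beta$. Thus $V_1(\xi^2)\ge1$ for $\xi=\beta n$ and large $n$.

Apply Jensen's inequality to the probability measure $\varpi$ proportional to $d\alpha_1(t)/(\xi^2-t)$. For $z>R^2$,

$$V_1(z)\ge\int\frac{\xi^2-t}{z-t}\,d\varpi\ge\Big(1+\frac{z/\xi^2-1}{b}\Big)^{-1},\qquad\frac1b=\int\frac{\xi^2\,d\varpi}{\xi^2-t}. \tag{3.4}$$

Here $1-R^2/\xi^2\le b\le1$, so we may assume $b\to\bar b\in(0,1]$.

*Step 2: frequencies above $\bar R$.* Let $k=\varrho e$ with $|e|=1$ and $\varrho>\bar R$. We claim that $(x,k)$ is captured if $\tau=|x\cdot e|>0$ and

$$\varrho^2<\beta^2\big(1-\bar b+\bar b\,g(x,e)\big). \tag{3.5}$$

By (3.4) there is $\tau'\in(0,\tau)$ with $\liminf V_1(n^2\varrho^2)>|e|_1^2-\tau'^2$. For small $\delta>0$ put

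$$L=|e|_1+\sqrt d\,\delta,\qquad r=(1+\delta)n\varrho,\qquad\Sigma=\{te':0\le t\le1,\ |e'|=1,\ |e'-e|\le\delta\}.$$

For $|\zeta-n\varrho|\le3\delta n\varrho$ we have $(\zeta^2-t)^{-1}=(1+O(\delta))(n^2\varrho^2-t)^{-1}$, uniformly for $t\in[0,R^2]$. As $\alpha_L\ge\alpha_1$, we can fix $\delta$ so that $(1+\delta)\tau'<\tau$ and, for large $n$, $\operatorname{Re}V_L(\zeta^2)\ge L^2-\tau'^2$ on this disc.

The real part of (2.1) now gives $\partial_yU_L\le\tau'+\partial_sU_L$ in the upper half of the disc. Let $0<\epsilon\le\delta$, and integrate along the segment from $r(1+\epsilon)$, where $U_L\le0$, to $r(1+i\epsilon)$. We obtain

$$U_L(r(1\pm i\epsilon))\le\tau'\epsilon r .$$

Consider the subharmonic function

$$\psi(\zeta)=\frac12\log\Big((2\pi)^{-d}|\zeta|^d\int_\Sigma|\hat h(\zeta\omega)|^2d\omega\Big).$$

For real $s\ne0$,

$$e^{2\psi(s)}=(2\pi)^{-d}\int_{s\Sigma}|\hat h|^2\le\min(1,\lambda/S(|s|))\le e^{-2Q(s)}.$$

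Also $|\hat h(\zeta\omega)|\le Ce^{L|y|}$ for $\omega\in\Sigma$, so $\psi\le L|y|$ by the Phragmén–Lindelöf principle. Thus $\psi\le U_L$, and

$$\int_{r\Sigma}|\hat h((1\pm i\epsilon)\omega)|^2d\omega\le(2\pi)^de^{2\tau'\epsilon r}. \tag{3.6}$$

By Plancherel's theorem,

$$|(h,\gamma_{x,k})|=Cn^{-d/4}\Big|\int\hat h(\omega)\,e^{i\omega\cdot x-(\omega-nk)\cdot(\omega-nk)/2n}d\omega\Big|.$$

The substitution $\omega\mapsto z\omega$ leaves the integral unchanged for $z>0$, and hence by analyticity for $|\arg z|<\pi/4$. Take $z=1\pm i\epsilon$, with the sign of $x\cdot e$. The exponential factor then has modulus

$$\exp\Big(\mp\epsilon\,\omega\cdot x-\frac{|\omega-nk|^2}{2n}+\frac{\epsilon^2|\omega|^2}{2n}\Big).$$

On $r\Sigma$ this is at most $\exp(-\epsilon n\varrho\tau+Cn\epsilon^2)$. By (3.6) and the Cauchy–Schwarz inequality, $r\Sigma$ contributes at most

$$Cn^{d}\exp\big(-\epsilon n\varrho\,(\tau-(1+\delta)\tau')+Cn\epsilon^2\big),$$

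which tends to zero if $\epsilon$ is small.

Outside $r\Sigma$ we have $|\omega-nk|\ge cn$, while $|\hat h(z\omega)|\le Ce^{\sqrt d\epsilon|\omega|}$. For small $\epsilon$ the whole integrand is at most $Ce^{-|\omega-nk|^2/4n}$ there, and this part tends to zero too. The claim follows.

*Step 3: the volume.* By Steps 1 and 2, almost every point satisfying (3.5) is captured. This set has volume

$$2^d|\mathbb B|\beta^d\cdot\operatorname{mean}\big[(1-\bar b+\bar bg)^{d/2}\big]\ge(2\pi)^d\theta_d\beta^d .$$

Here we used $g\ge1$ for $d=1$ and Jensen's inequality for $d\ge2$. This contradicts (3.3). ∎

### 3.3 Legendre coefficients

**Proposition 3.3 (Polynomial resolution).** Let $\beta,\theta,m$ be as above and $n\ge n_0$. Let $f$ have an amplitude $a$ supported in $|\omega|\le\beta n$, with $\int|a|^2/S\le1$. Its coefficients $f_{\mathbf j}$ in the orthonormal product Legendre basis satisfy

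$$|f_{\mathbf j}|\le n^Cq^k\big(\|f\|+\sqrt{\lambda_{m+1}}\big),\qquad k=\max_ij_i\ge n .$$

Here $q<1$ depends only on $\beta$, and $q\to0$ as $\beta\to0$.

**Proof:** Let $q$ be the maximum of $K$ on $\beta^{1/4}\overline{\mathcal K}$. Fix a cycle $\Gamma$ in $\beta^{1/4}\mathcal K\setminus\sqrt\beta\,\overline{\mathcal K}$ that winds once around $\sqrt\beta\,\overline{\mathcal K}$. By Kapteyn's inequality, $|J_k|\le q^k$ on $n\Gamma$ for $k\ge n$.

Assume $j_1=k$, and write $x=(x_1,x')$ and $\omega=(\omega_1,\omega')$. Put

$$\mathcal C(\zeta,x')=\int\frac{a(\omega)e^{i\omega'\cdot x'}}{\zeta-\omega_1}\,d\omega .$$

For $\zeta_0\in n\Gamma$, Propositions 3.2 and 2.3 supply a multiplier $H$. The function $(1-H(s))/(\zeta_0-s)$ is entire of type at most $1$. By the maximum principle, it is bounded on $\mathbb R$ by $Cn^4\min(1,|\zeta_0-s|^{-1})$. By the Paley–Wiener theorem,

$$\frac1{\zeta_0-s}=\int_{-1}^1h(x_1)e^{isx_1}dx_1+\frac{H(s)}{\zeta_0-s},\qquad\|h\|_{L_2(-1,1)}\le Cn^4 .$$

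Insert this in $\mathcal C$. For the second term use $|\zeta_0-\omega_1|\ge1$, $Q(\omega_1)\ge Q(|\omega|)$, the Cauchy–Schwarz inequality and (3.1). This gives

$$|\mathcal C(\zeta_0,x')|\le n^C\big(\|f(\cdot,x')\|_{L_2(-1,1)}+\sqrt\lambda\big).$$

By the Jacobi–Anger expansion and Cauchy's formula, the $l$-th Chebyshev coefficient of $f(\cdot,x')$ is

$$\frac{2i^l}{2\pi i}\oint_{n\Gamma}\mathcal C(\zeta,x')J_l(\zeta)\,d\zeta\qquad(l\ge1).$$

Only the indices $l\ge k$ contribute to $f_{\mathbf j}$. Summing over them and integrating in $x'$ proves the bound. ∎

## Chapter 4. Weighted SVD bases on Gaussian nodes

We now combine the estimates for high and low frequencies. Until Section 4.4, $\Omega=[-1,1]^d$ carries the product Gauss–Legendre rule with $N=n^d$ nodes, which has order $n$.

### 4.1 Error bounds

**Theorem 4.1 (Resolution).** Let $0<\theta<\theta_d$, where $\theta_1=2/\pi$ and $\theta_2=1/\pi$. There are $C,c,n_0$, depending only on $d$ and $\theta$, such that the following hold for all $n\ge n_0$ and all unimodal kernels, with $\eta^2=\frac CN\sum_{j>\theta N}\lambda_j$:

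1. $\big|\|f\|_w-\|f\|\big|\le e^{-cn}\|f\|+\eta\|f\|_\Phi$ for all $f\in\mathcal N_\Phi(\Omega)$;
2. $|\sigma_j-\sqrt{\lambda_j}|\le e^{-cn}\sqrt{\lambda_j}+\eta$ for all $j\ge1$;
3. $\sqrt{\lambda_{M+1}}\le E_M\le(1+e^{-cn})\sqrt{\lambda_{M+1}}+\eta$ for all $M\le N$, and $E_N\le\eta$.

**Proof:** Choose $\beta<1$ with $\theta<\theta_d\beta^d$. Let $\|f\|_\Phi=1$ and split $f=f_1+f_2$ by Proposition 1.1. Let $p$ be the part of the Legendre series of $f_1$ with degree less than $n$ in each variable. A product Legendre polynomial with largest index $k$ is bounded on the cube by $(k+1)^{d/2}$. So Proposition 3.3 gives

$$\max_\Omega|f_1-p|\le n^Cq^n\big(\|f\|+\|f_2\|+\sqrt{\lambda_{m+1}}\big). \tag{4.1}$$

The rule is exact for $|p|^2$, so

$$\big|\|f\|_w-\|f\|\big|\le\|f-p\|_w+\|f-p\|.$$

Item 1 follows from (4.1), Proposition 1.1 and $\lambda_{m+1}\le\sum_{j>m}\lambda_j$.

The numbers $\sigma_j$ and $\sqrt{\lambda_j}$ are the max–min values of $\|f\|_w$ and $\|f\|$ on the unit spheres of the $j$-dimensional subspaces of $\mathcal N_\Phi(\Omega)$. So item 1 implies item 2.

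Item 1 applied to $f-\Lambda_M[f]$, together with (1.1), gives

$$(1-e^{-cn})E_M\le\sigma_{M+1}+\eta. \tag{4.2}$$

Item 2 and $\sigma_{N+1}=0$ yield the upper bounds in item 3, after adjusting $C$ and $c$. The lower bound holds for every operator of rank $M$. ∎

**Remark 4.1.** Suppose the spectral density of a kernel lies between $S$ and $AS$, with $S$ as in Definition 1.1. Then its norm and eigenvalues are comparable with those for $S$. So item 1 holds with $C$ depending also on $A$, and items 2 and 3 follow from it. This covers Wendland kernels with Sobolev native spaces, uniformly in the shape parameter.

### 4.2 Sharpness

**Theorem 4.2 (Threshold).** Let $\theta>\theta_d^*$. For any $C,c>0$ and all large $n$, there is a unimodal kernel for which each of the three items of Theorem 4.1 fails. In particular, $2/\pi$ and $1/\pi$ cannot be increased.

**Proof:** Choose $1<\varrho<\varrho'$ with $\theta_d^*\varrho'^d<\theta$, and $0<b\le1/3$ with $\varrho^2(1-b^2)>1$. For an integer $l>d/2$ put

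$$S(r)=(2\pi)^{-d}S_0(r/n),\qquad S_0(r)=\big(1+(r/\varrho)^{2l}\big)^{-1}.$$

Then $\lambda_1\le1$. For smooth $f$ supported inside $\Omega$,

$$\|f\|_\Phi^2\le\|f\|^2+(\varrho n)^{-2l}((-\Delta)^lf,f).$$

Extend $T$ by zero to $L_2(\mathbb R^d)$ and let

$$A=(n/2\pi)^d\iint_{x\in\Omega,\ |k|<\varrho'}(\cdot,\gamma_{x,k})\,\gamma_{x,k}\,dx\,dk .$$

By (3.2), $0\le A\le I$, and $\operatorname{tr}A=\theta_d^*\varrho'^dN$. Hence $\sum_{j\le\theta N}\lambda_j\ge\operatorname{tr}(TA)$ for large $n$. We have $(T\gamma_{x,k},\gamma_{x,k})\to S_0(|k|)$ at interior points $x$, and $\operatorname{tr}T=N\pi^{-d}\int S_0(|k|)dk$. Therefore

$$\limsup_{n\to\infty}\frac1N\sum_{j>\theta N}\lambda_j\le\pi^{-d}\int_{|k|>\varrho'}S_0(|k|)\,dk .$$

The right side tends to zero as $l\to\infty$.

Take a real smooth $\chi\ne0$ of product form, supported in $[-b,b]^d$. Let $f$ be $\chi(x)P_n(x_1)$ or $\chi(x)P_{n-1}(x_1)$, with $P_n$ the Legendre polynomial. Darboux's asymptotic formula [13, Theorem 8.21.8], applied to these polynomials and their derivatives, gives

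$$((-\Delta)^if,f)\sim\frac{n^{2i-1}}\pi\int\chi^2(1-x_1^2)^{-i-1/2}dx\qquad(i=0,l).$$

We can therefore fix $l$ so that $\eta\le1/10$ and $\|f\|_\Phi\le\frac{16}{15}\|f\|$ for large $n$.

The function $\chi P_n$ vanishes at every node. It violates item 1 and gives $E_N\ge15/16$, contrary to item 3.

For $f=\chi P_{n-1}$, use the univariate identity $w_iP_{n-1}(x_i)^2=2(1-x_i^2)/n^2$ and the arcsine distribution of the nodes. They give

$$\|f\|_w^2\sim\frac2{\pi n}\int\chi^2(1-x_1^2)^{1/2}dx .$$

So $\|f\|_w\ge\frac43\|f\|$ for large $n$. Thus $\sigma_1\ge5/4$, contrary to item 2. ∎

### 4.3 Eigenfunctions and stability

The next two statements are in the setting of Theorem 4.1, with $n$ so large that $e^{-cn}\le1/3$.

**Corollary 4.3 (Eigenfunctions).** Let $j\le N$ and $\delta=e^{-cn}+\eta/\sqrt{\lambda_j}\le1$. Put $\|f\|_*^2=\|f\|^2+\lambda_j\|f\|_\Phi^2$. For $0<t<1$, let $\mathcal E$ be the span of the $\varphi_i$ with $|\lambda_i-\lambda_j|<t(\lambda_i+\lambda_j)$. Then

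$$\min_{\varphi\in\mathcal E}\|u_j-\varphi\|_*\le\frac{6\delta}t\|u_j\|_* .$$

**Proof:** By item 1, the Hermitian form $(\cdot,\cdot)_w-(\cdot,\cdot)$ has norm at most $3\delta$ for $\|\cdot\|_*$. By item 2, $|\sigma_j^2-\lambda_j|\le3\delta\lambda_j$. Since $(u_j,f)_w=\sigma_j^2(u_j,f)_\Phi$,

$$|(u_j,f)-\lambda_j(u_j,f)_\Phi|\le6\delta\|u_j\|_*\|f\|_* .$$

The form on the left is diagonal in the basis $\varphi_i/\|\varphi_i\|_*$, with entries $(\lambda_i-\lambda_j)/(\lambda_i+\lambda_j)$. Outside $\mathcal E$ these have modulus at least $t$. ∎

**Corollary 4.4 (Stability).** Let $M$ be the number of singular values $\sigma_j\ge\eta$. Then $\|\Lambda_M[f]\|\le3\|f\|_w$ for arbitrary data. For a fixed unimodal kernel and every $f\in C(\Omega)$, $\Lambda_M[f]\to f$ in $L_2(\Omega)$ as $n\to\infty$.

**Proof:** The function $u=\Lambda_M[f]$ satisfies $\eta\|u\|_\Phi\le\|u\|_w\le\|f\|_w$, so item 1 gives the bound. By (4.2), $E_M\le3\eta\to0$. It remains to note that the native space is dense in $C(\Omega)$. Indeed, a measure annihilating it has an entire Fourier transform that vanishes on a ball. ∎

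### 4.4 General domains

**Theorem 4.5 (Positive rules).** Let $\Omega$ be compact with nonempty interior. There are $\theta,C,c,n_0>0$, depending only on $\Omega$, such that items 1–3 of Theorem 4.1 hold for every rule of order $n\ge n_0$ and every unimodal kernel, with $\eta^2=Cn^{-d}\sum_{j>\theta n^d}\lambda_j$.

**Proof:** Normalize $\Omega$ as in Chapter 1. On $[-D,D]^d$, the bound for the product Legendre polynomials gains a factor $(2D)^{dk}$. Choose $\beta$ so small that $(2D)^dq<1$, and take $\theta<\theta_d\beta^d$.

Apply Proposition 3.3 to $f_1$ on the inner cube. Its Legendre series converges on a complex neighbourhood of $[-D,D]^d$, and the sum is $f_1$ by analyticity. The $L_2$ norm and the eigenvalues for the cube do not exceed those for $\Omega$. So (4.1) holds on $\Omega$ with $(2D)^dq$ in place of $q$. The rest of the proof of Theorem 4.1 is unchanged. ∎

By Tchakaloff's theorem, rules of order $n$ exist with at most $(2n)^d$ nodes. Theorem 4.5 applies in particular to the disk, the cut disk and the lens of [11].

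## Chapter 5. Conclusions and further work

For unimodal kernels, the error of the weighted SVD method on Gaussian nodes is controlled by the eigenvalue tail alone. On the interval and the square these nodes attain a bound of the same form as nodes adapted to the kernel. The critical oversampling factors for the whole class are $\pi/2$ and $\pi$, although an individual kernel may need less.

For $d\ge3$ we only locate the threshold between $\theta_d$ and $\theta_d^*$, and for other domains we only show that it is positive. Proposition 3.2 is proved by contradiction, so $n_0$ is not explicit. All statements assume exact arithmetic. It is also open whether other nodes, chosen without knowledge of the kernel, need less oversampling than the Gaussian ones.
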